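# THE TAYLOR SERIES OF THE UNIVERSAL BARRIER AND THE CUMULANTS OF LOG-CONCAVE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear and convex quadratic problems, Den Hertog, Roos, and Terlaky bounded the $k$th Taylor term of the logarithmic potential by $\|d\|_H^k/k$, for every $k$. The case $k=3$ is self-concordance. This paper determines what becomes of these inequalities for the universal barrier of an arbitrary convex body in $\mathbb R^m$. The Taylor series still converges on the whole Dikin ellipsoid. The inequalities themselves are false: every order $k\ge26$ fails in sufficiently high dimension. The best possible correction factor is asymptotic to $\sqrt{km/(2\pi(k+m))}$ as both $k$ and $m$ tend to infinity. Twice the universal barrier satisfies all the inequalities.

Behind the convergence and the asymptotics are two theorems on real log-concave random variables with variance $\sigma^2$. The first describes exactly which complex numbers can be zeros of the Laplace transform; none has modulus at most $1/\sigma$. The second says that the supremum of the absolute $k$th cumulant is $\big((k/e)^k-(k-1)!\big)\sigma^k$, up to a relative error that tends to zero exponentially in $k$.

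**Key words.** convex programming, universal barrier, self-concordance, log-concave distribution, cumulant, zeros of Laplace transforms

**AMS(MOS) subject classifications.** 90C25, 60E10, 60E15

## 1. Introduction

Ever since interior point methods were carried over from linear to convex programming, their analysis has rested on comparing a barrier with its Taylor polynomials. Jarre [9] made this comparison under a Relative Lipschitz Condition, and Nesterov and Nemirovskii [13] under self-concordance. Both conditions stop at the third order.

In their study of the large-step analytic center method, Den Hertog, Roos, and Terlaky [4] went further. For linear and convex quadratic problems they showed that the $k$th Taylor term of the logarithmic potential along a step $d$ satisfies

$$|t_k|\le \frac1k\|d\|_H^k,\qquad k\ge2, \tag{1}$$

where $H$ is the Hessian. A single Hessian thus controls the entire series, which converges in the Dikin ellipsoid $\|d\|_H<1$. The same is true for the hyperbolic barriers of Güler [7], because there $kt_k$ is a power sum of real numbers.

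For a general convex body in $\mathbb R^m$ the natural candidate for (1) is the universal barrier of [13]. Güler [8] bounded each $|t_k|$ by a multiple of $\|d\|_H^k$ that depends only on $k$. Lee and Yue [11] proved (1) for $k=3$, together with the optimal barrier parameter $m$. Third-order results for the entropic barrier are due to Bubeck and Eldan [2]; see also Pafis [14].

For the universal barrier, $k!\,t_k$ is a cumulant of a log-concave random variable, and (1) says that this variable does not beat the exponential distribution. For moments the exponential distribution is indeed extremal, as Eitan [5] showed. However, converting moment bounds into cumulant bounds term by term loses a factor exponential in $k$. It gives convergence only in a smaller ellipsoid.

In this paper we remove that loss and find the true size of the terms. We first show that $a+ib$, $b\ne0$, is a zero of the Laplace transform of some log-concave variable with variance $\sigma^2$ if and only if

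$$\sigma^2\ge v(a,b):=\frac1{a^2}-\frac{\pi^2}{b^2\sinh^2(\pi a/b)}, \tag{2}$$

where $v(0,b):=\pi^2/(3b^2)$. It follows that the Taylor series of the universal barrier converges on the whole Dikin ellipsoid.

Nevertheless (1) is false. We prove that the supremum of the absolute $k$th cumulant, over log-concave variables of unit variance, is

$$\big((k/e)^k-(k-1)!\big)\big(1+O(e^{-ck})\big),\qquad k\to\infty,$$

for some $c>0$. The exponential distribution gives only $(k-1)!$. For bodies in $\mathbb R^m$, the right-hand side of (1) must be multiplied by a factor asymptotic to $\sqrt{km/(2\pi(k+m))}$ as $\min\{k,m\}\to\infty$. So the order and the dimension play symmetric roles. To our knowledge these results are new.

The study of zeros of Laplace transforms of monotone densities goes back to Pólya [15]. Our sign-change arguments are of the kind used by Karlin and Novikoff [10], and our comparisons with the exponential distribution come from reliability theory [1].

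The notation is fixed in §2, and the counterexample to (1) is given in §3. The lemmas of §4 lead to the theorems of §5. The Appendix shows that doubling the barrier restores (1).

## 2. Preliminaries

Let $\mathcal F\subset\mathbb R^m$ be compact and convex, with nonempty interior $\mathcal F'$. Its universal barrier is

$$\Phi(y):=\ln\operatorname{vol}\mathcal F^\circ(y),\qquad \mathcal F^\circ(y):=\{s:\ s^T(x-y)\le1\ \text{ for all }x\in\mathcal F\}.$$

For $y\in\mathcal F'$ and $d\neq0$, let $H=\nabla^2\Phi(y)$ and $\|d\|_H=\sqrt{d^THd}$. Let $t_k$ be the coefficient of $z^k$ in $\Phi(y+zd)$. We define

$$\gamma(k,m):=\sup\ \frac{k|t_k|}{\|d\|_H^k},\qquad k\ge2,$$

where the supremum is over all $\mathcal F\subset\mathbb R^m$, $y$, and $d$. Inequality (1) would mean that $\gamma(k,m)\le1$.

Replacing $\mathcal F$ by $\mathcal F\times[-1,1]$ and $y$ by $(y,0)$ changes $\Phi$ by a constant. Hence $\gamma(k,m)$ is nondecreasing in $m$. Taking $\mathcal F=[-1,1]$ and $y\to1$ then shows that $\gamma(k,m)\ge1$.

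A real random variable $X$ is *log-concave* if it has a density $g$ with concave logarithm. Log-concave functions are always taken upper semicontinuous. We write $\mu$ and $\sigma^2$ for the mean and variance. The Laplace transform $L(z):=\mathbb Ee^{zX}$ is defined wherever the expectation converges absolutely. The cumulants are given by $\ln L(z)=\sum_k\kappa_kz^k/k!$, and we put

$$\beta_k:=\frac{\kappa_k}{(k-1)!},\qquad \gamma(k):=\sup_{X\text{ log-concave}}\frac{|\beta_k|}{\sigma^k}.$$

We denote by $G_k$ a variable with density $p_k(x):=x^{k-1}e^{-x}/(k-1)!$ for $x>0$, where $p_k=0$ elsewhere. Thus $G_1$ is the standard exponential variable. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

We use the following standard facts; see [3], [12], [16].

**(F1)** Nonconstant linear functionals of log-concave random vectors are log-concave, and so are sums of independent log-concave variables. An integrable log-concave function decays exponentially. A log-concave density satisfies

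$$12^{-1/2}\le\sigma\max g\le1,\qquad g(x)\le C\sigma^{-1}e^{-c|x-\mu|/\sigma}.$$

**(F2)** Suppose that log-concave distributions converge weakly to a distribution that is not a point mass. Then the limit is log-concave, the moments converge, and the densities converge almost everywhere. By concavity, the maxima of the densities also converge, and the Laplace transforms converge locally uniformly in the open strip where the limit transform exists.

For the last assertion, note that if $e^{ax}g(x)$ strictly decreases between two points of convergence, then so do the approximating functions eventually. This bounds their right tails uniformly. The left tails are treated in the same way.

Let $h$ be a log-concave function with finite positive integral, and let its maximum $\bar h$ be attained at $x_0$. With $\Theta$ uniform on $(0,1)$, write $[U,V]:=\{x:h(x)\ge\Theta\bar h\}$. We call $U$ and $V$ the *random endpoints* of $h$. Then $U\le x_0\le V$, and

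$$h(x)=\bar h\,\mathbb P(U\le x\le V),\qquad \int K'h=\bar h\,\mathbb E[K(V)-K(U)] \tag{3}$$

whenever $K$ is smooth and $K'h$ is integrable.

Barriers and cumulants are connected by the following representation, which is essentially due to Güler [6]. Let $Y$ be uniform on $\mathcal F^\circ(y)$ and independent of $G_{m+1}$, and put

$$X:=G_{m+1}\,d^TY. \tag{4}$$

The vector $(G_{m+1},G_{m+1}Y)$ has density proportional to $e^{-t}$ on the convex cone $\{(t,s):t\ge0,\ s\in t\mathcal F^\circ(y)\}$. So $X$ is log-concave. If $y+zd\in\mathcal F'$, the map $s\mapsto s/(1-zd^Ts)$ takes $\mathcal F^\circ(y)$ onto $\mathcal F^\circ(y+zd)$, with Jacobian $(1-zd^Ts)^{-m-1}$. Therefore

$$\Phi(y+zd)-\Phi(y)=\ln\mathbb E(1-zd^TY)^{-m-1}=\ln L(z). \tag{5}$$

Consequently $kt_k=\beta_k$, $\|d\|_H=\sigma$, and $\gamma(k,m)\le\gamma(k)$.

Since $0$ is interior to $\mathcal F^\circ(y)$, the variable (4) is unbounded in both directions. It is therefore never an affine image of $G_1$. Moreover, if $L(a)<\infty$ for some $a>1$, then $ad^Ts\le1$ on $\mathcal F^\circ(y)$. In that case $y+ad\in\mathcal F$, and hence $y+d\in\mathcal F'$.

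## 3. The counterexample

Put

$$A_k:=\max_x\ xp_k(x)=\frac{(k/e)^k}{(k-1)!}.$$

Stirling's formula gives

$$e^{-1/(12k)}\sqrt{k/(2\pi)}\le A_k\le\sqrt{k/(2\pi)}. \tag{6}$$

Let $m\ge2$ and $0<\tau<1$. Let $\Delta\subset\mathbb R^{m-1}$ be a simplex with the origin in its interior, and consider the truncated simplex

$$P:=\{(s_1,s'):\ 0\le s_1\le\tau,\ s'\in(1-s_1)\Delta\}.$$

Take $y=0$ and let $d$ be the first unit vector. For small $\epsilon>0$ let $\mathcal F$ be the polar of $P-\epsilon d$. This is a polytope with $2m$ facets. As $\epsilon\to0$, the moments of (4) converge to those of a variable whose Laplace transform is proportional to

$$\int_0^\tau\frac{(1-s)^{m-1}}{(1-zs)^{m+1}}\,ds=\frac1{m(1-z)}\left[1-\left(\frac{1-\tau}{1-z\tau}\right)^m\right].$$

Expanding the logarithm, we find for this variable

$$\beta_k=1-\sum_{j\ge1}\frac kj\binom{k+jm-1}{k}\tau^k(1-\tau)^{jm}.$$

In particular $\sigma^2=\beta_2\le1$. For $\tau=k/(k+m)$ the term with $j=1$ equals $A_kA_m/A_{k+m}$. Hence

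$$\gamma(k,m)\ge\frac{A_kA_m}{A_{k+m}}-1,\qquad \sup_m\gamma(k,m)\ge A_k-1. \tag{7}$$

By (6) we have $A_k>2.02$ for $k\ge26$, so (1) fails at each of these orders when $m$ is large. Also $A_{51}^2/A_{102}>2.007$, so (1) fails at order 51 for a polytope with 102 facets in $\mathbb R^{51}$.

As $m\to\infty$, the variable above tends to an exponential variable conditioned to lie in $[0,k]$. For large $k$ this truncation barely changes the variance, but it dominates the $k$th cumulant.

## 4. Preliminary lemmas

We now prepare the upper bounds. The lemmas have the following roles:

- Lemma 4.1 shows that a zero of $L$ forces a large variance;
- Lemma 4.2 shows that, at unit variance, only exponential distributions make $L$ singular on the unit circle;
- Lemma 4.3 bounds the cumulants away from these distributions;
- Lemmas 4.4 and 4.5 estimate the left and right random endpoints of $e^xg(x)$;
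- Lemma 4.6 expresses the remaining cumulants by a renewal sum;
- Lemma 4.7 bounds this sum independently of the dimension;
- Lemma 4.8 bounds it in dimension $m$.

**LEMMA 4.1.** *Let $X$ be log-concave, and suppose that $L$ exists and vanishes at $a+ib$. Then $b\ne0$ and $\sigma^2\ge v(a,b)$. Equality holds only if $g$ is proportional to $e^{-ax}$ on an interval of length $2\pi/|b|$ and is zero elsewhere.*

*Proof.* Clearly $b\ne0$. By scaling and conjugation we may assume that $b=1$. Let $U,V$ be the random endpoints of $h(x):=e^{ax}g(x)$. By (3), the hypothesis says that $\mathbb Ee^{iU}=\mathbb Ee^{iV}$.

Let $\omega(x):=1-\cos x$ for $x\ge0$, and $\omega(x):=0$ otherwise. Define

$$w(x):=\bar h\,\mathbb E[\omega(x-U)-\omega(x-V)].$$

Then $w$ has a Lipschitz derivative, and $w''+w=h$ almost everywhere. From $U\le x_0\le V$ and $\mathbb Ee^{iU}=\mathbb Ee^{iV}$ we obtain

$$w(x)=\begin{cases}\bar h\,\mathbb E\,\omega(x-U),&x\le x_0,\\ \bar h\,\mathbb E\,\omega(V-x),&x\ge x_0.\end{cases} \tag{8}$$

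Thus $0\le w\le2h$ and $|w'|\le h$. So for $s$ near $-a$ we may integrate by parts:

$$\int e^{sx}h=(1+s^2)\int e^{sx}w.$$

Write $\operatorname{var}(f)$ for the variance of the density proportional to $e^{-ax}f(x)$. Taking two logarithmic derivatives at $s=-a$ shows that $\operatorname{var}(h)-\operatorname{var}(w)$ depends only on $a$. The same relation holds for

$$h_0:=\mathbf 1_{[0,2\pi]},\qquad w_0:=(1-\cos x)\mathbf 1_{[0,2\pi]}.$$

A direct calculation gives $\operatorname{var}(h_0)=v(a,1)$. Since $\operatorname{var}(h)=\sigma^2$, it suffices to prove that $\operatorname{var}(w)\ge\operatorname{var}(w_0)$.

Choose $x_1$ and $\lambda>0$ so as to match mean and mass, i.e., so that

$$D(x):=e^{-ax}\big(w(x)-\lambda w_0(x-x_1)\big)$$

satisfies $\int D=\int xD=0$. On $I:=(x_1,x_1+2\pi)$ we use the increasing coordinate $t=-\cot((x-x_1)/2)$. For each real $u$,

$$\frac{1-\cos(x-u)}{1-\cos(x-x_1)}=\left(\cos\frac{x_1-u}2-t\sin\frac{x_1-u}2\right)^2 .$$

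This is convex in $t$. It stays convex when multiplied by $\mathbf 1_{x\ge u}$ or $\mathbf 1_{x\le u}$, because a cut inside $I$ occurs at a double zero. By (8), the ratio $w(x)/w_0(x-x_1)$ is therefore convex in $t$ on each side of $x_0$. Being continuously differentiable, it is convex in $t$ throughout $I$.

Outside $I$ we have $D\ge0$. So either $D\equiv0$, or $\{D<0\}$ is an interval $(x_2,x_3)$. In the second case

$$\int x^2D=\int(x-x_2)(x-x_3)D>0,$$

so that $\operatorname{var}(w)>\operatorname{var}(w_0)$. In the first case the variances agree and $h(x)=\lambda h_0(x-x_1)$. □

Since $\sinh^2x\ge x^2+x^4/3$, we have

$$v(a,b)\ge\frac1{a^2+3b^2/\pi^2}>\frac1{a^2+b^2},\qquad b\ne0. \tag{9}$$

So no zero of $L$ has modulus at most $1/\sigma$.

Let $\mathcal C$ be the class of log-concave variables with mean 1 and variance 1. We identify variables with the same distribution. The class contains $G_1$ and is invariant under $X\mapsto2-X$. By (F2) it is weakly compact.

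**LEMMA 4.2.** *If $X\in\mathcal C$ and $X\ne G_1$, then $L(a)<\infty$ for some $a>1$. The random endpoints of $h(x):=e^xg(x)$ satisfy*

$$\mathbb E[U^2e^{-U}]=\mathbb E[V^2e^{-V}]. \tag{10}$$

*Proof.* For $K(x)=x^2e^{-x}$ we have $\int K'h=\mathbb E[2X-X^2]=0$. Suppose that $h$ is not integrable. Since $h$ is log-concave and tends to zero at $-\infty$, it must then be nondecreasing. Its nonempty level sets are half-lines $[u(t),\infty)$, and

$$0=\int K'h=-\int_0^{\sup h}K(u(t))\,dt.$$

Hence $u(t)=0$ for almost all $t$, which means that $X=G_1$. So $h$ is integrable. Both assertions now follow from (F1) and (3). □

**LEMMA 4.3.** *For each fixed $B$, the numbers $|\beta_k|$ are bounded uniformly over all $k\ge2$ and all $X\in\mathcal C$ with $\mathbb Ee^X\le B$ and $\mathbb Ee^{2-X}\le B$.*

*Proof.* By Fatou's lemma these variables form a compact set. It contains neither $G_1$ nor $2-G_1$. By Lemmas 4.1 and 4.2 and (9), the function $L'/L$ of each member is analytic near the closed unit disc. By (F2), $\max_{|z|=1}|L'/L|$ is continuous on the set, and hence bounded. Since $\beta_k$ is the coefficient of $z^{k-1}$ in $L'/L$, Cauchy's estimate completes the proof. □

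In Lemmas 4.4–4.7 we assume that $X\in\mathcal C$ and $X\ne G_1$, and we take $h,U,V$ from Lemma 4.2.

**LEMMA 4.4.** *We have $\bar h\le C$ and*

$$\mathbb EU^2\le C\,\mathbb Ee^{-V/2}\le C.$$

*Proof.* By Chebyshev's inequality, $g$ has mass at least $3/4$ on $[-1,3]$, so $\bar h\ge3/(16e)$. Also $g\le1$, so $\bar h\le e^{x_0}$. Thus $V\ge x_0\ge-3$. Now (10) gives

$$\mathbb E[U^2\mathbf 1_{U\le4}]\le e^4\,\mathbb E[V^2e^{-V}]\le C\,\mathbb Ee^{-V/2}\le C.$$

This proves the lemma if $x_0\le4$.

Let $x_0>4$, and let $\alpha\ge0$ be the right derivative of $\ln h$ at 4. The distribution of $U$ is $dh/\bar h$ on $(-\infty,x_0)$. By log-concavity, $dh\ge\alpha h\,dx$ to the left of 4, and $dh\le\alpha\bar h\,dx$ on $(4,x_0)$. Using $g\le1$ and the mass bound again, we get

$$\mathbb E[V^2e^{-V}]=\mathbb E[U^2e^{-U}]\ge\frac\alpha{\bar h}\int_{-1}^3x^2g\ge\frac{c\alpha}{\bar h}. \tag{11}$$

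The left-hand side is at most $x_0^2e^{-x_0}$. Hence $\alpha\le Cx_0^2g(x_0)\le Cx_0^2e^{-cx_0}$, and so $\bar h\le h(4)e^{\alpha x_0}\le C$. Finally, (11) and $V\ge x_0$ yield

$$\mathbb E[U^2\mathbf 1_{U>4}]\le\alpha x_0^3\le C\,\mathbb E[V^5e^{-V}]\le C\,\mathbb Ee^{-V/2}.\qquad\square$$

We now introduce

$$u:=\mathbb EU,\qquad W:=V-u\ge0,\qquad T:=\mathbb EW,\qquad \eta:=\mathbb Ee^{-W/2}.$$

By (3) and Lemma 4.4,

$$T=L(1)/\bar h\ge cL(1),\qquad |u|\le C,\qquad \mathbb EU^2\le C\eta. \tag{12}$$

Let $S_j$ be the sum of the first $j$ terms of a sequence of independent copies of $W$, with $S_0=0$. Put $\nu(\ell):=\sum_{j\ge1}\mathbb P(S_j<\ell)$.

**LEMMA 4.5.** *The function $x\mapsto\mathbb P(W\ge x)$ is log-concave. Moreover,*

$$\mathbb Ee^{-sW}\le\frac1{1+sT}\quad(s\ge0),\qquad \mathbb EW^2\le2T^2,\qquad \nu(\ell)\le\frac{e\ell}T.$$

*Let $\psi\ge0$ be continuous, unimodal, and integrable on $[0,\infty)$, and let $\ell(t)$ be the length of $\{\psi>t\}$. Then*

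$$\sum_{j\ge0}\mathbb E\psi(S_j)\le\max\psi+\int_0^{\max\psi}\nu(\ell(t))\,dt\le\max\psi+\frac eT\int_0^\infty\psi. \tag{13}$$

*Proof.* The probability $\mathbb P(W\ge x)$ equals 1 for $x\le x_0-u$ and $h(x+u)/\bar h$ afterwards, so it is log-concave. On $[0,\infty)$ it has the same initial value and the same integral as $e^{-x/T}$. Its difference with $e^{-x/T}$ is therefore first nonnegative and then nonpositive. Integrating this difference against $se^{-sx}$ and against $2x$ gives the first two inequalities. The third follows by summing

$$\mathbb P(S_j<\ell)\le e\,\mathbb Ee^{-S_j/\ell}\le e(1+T/\ell)^{-j}.$$

Conditioning on the first visit shows that the expected number of $S_j$ in the interval $\{\psi>t\}$ is at most $1+\nu(\ell(t))$. Integration over $t$ gives (13). □

For $k\ge2$ define

$$R_k:=\sum_{j\ge1}\frac1j\,\mathbb E[S_jp_k(S_j)],\qquad r_k(x):=\sum_{j\ge0}\mathbb E\,p_k(x+S_j).$$

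The summands of $S_j$ are exchangeable. Together with (13), this gives

$$R_k=\mathbb E[Wr_k(W)],\qquad r_k\le\max p_k+\frac eT,\qquad R_k\le T\max p_k+e. \tag{14}$$

Here $\max p_k=A_{k-1}/(k-1)\sim(2\pi k)^{-1/2}$.

**LEMMA 4.6.** *There are absolute constants $B$ and $C_1$ such that $L(1)>B$ implies*

$$|\beta_k-(1-R_k)|\le C_1\eta\qquad\text{for all }k\ge2.$$

*Proof.* By (12) and Lemma 4.5, $\eta\le2/T\le C/B$. So we may assume that $T\ge1$ and that $\eta$ is below any absolute constant.

The distribution function $F$ of $U$ is log-concave. By (12), $F(-1)\le C\eta$ and $F(1)\ge1/2$. For small $\eta$ this implies $F(x)\le C\eta e^{5(x+1)}$ for $x\le-1$. Combining this with (12), we obtain

$$\mathbb E\big[(U-u)^2(1+e^{-4(U-u)})\big]\le C\eta. \tag{15}$$

Put $\zeta:=1-z$ and consider the disc $\mathcal D:=\{|z+1|\le2\}$. On $\mathcal D$ we have $|\zeta|^2/4\le\operatorname{Re}\zeta\le4$. Define

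$$\chi(\zeta):=\mathbb Ee^{-\zeta W},\qquad \rho(\zeta):=\mathbb Ee^{-\zeta(U-u)}-1.$$

Taylor's formula and (15) give $|\rho|\le C\eta|\zeta|^2$ on $\mathcal D$. By (3),

$$L(z)=\bar h\,e^{-\zeta u}\,\frac{1-\chi(\zeta)}{\zeta}\,Q(z),\qquad Q:=1+\frac{\rho}{1-\chi}. \tag{16}$$

We claim that $|1-\chi|\ge|\zeta|/12$ on $\mathcal D$. If $|\zeta|\le1/(2T)$, this follows from

$$|1-\chi-\zeta T|\le\tfrac12|\zeta|^2\,\mathbb EW^2\le\tfrac12|\zeta|T.$$

Otherwise we apply Lemma 4.5 with $s=|\zeta|^2/4$, which gives

$$\frac{|\zeta|^2}{|1-\chi|}\le\frac4T+|\zeta|^2\le12|\zeta|.$$

This proves the claim. Hence $|Q-1|\le C\eta|\zeta|\le1/2$. So $\ln Q$ is analytic inside $\mathcal D$ and continuous on $\mathcal D$, with $|\ln Q|\le C\eta|\zeta|$.

Parametrize the boundary of $\mathcal D$ by $z=2e^{i\vartheta}-1$, $|\vartheta|\le\pi$. There $|z|^2=1+|\zeta|^2/2$ and $|\zeta|=4|\sin(\vartheta/2)|$. By Cauchy's formula, the coefficient of $z^k$ in $\ln Q$ has modulus at most

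$$C\eta\int_{-\pi}^\pi|\vartheta|e^{-ck\vartheta^2}d\vartheta\le\frac{C\eta}k .$$

The coefficient of $z^k$ in $-\ln\zeta$ is $1/k$. In

$$\ln(1-\chi)=-\sum_{j\ge1}\frac1j\,\mathbb Ee^{-(1-z)S_j}$$

it is $-R_k/k$. The lemma follows by taking logarithms in (16). □

**LEMMA 4.7.** *If $k$ exceeds an absolute constant, then $R_k+C_1\eta\le A_k+Ce^{-ck}$.*

*Proof.* Let $\delta:=\mathbb P(W<k/2)$. Suppose first that $\delta>1/2$. By log-concavity, $\mathbb P(W\ge x)\le2^{-2x/k}$ for $x\ge k/2$. Therefore

$$T\le\frac k2+\frac k{4\ln2}<0.87k.$$

For large $k$, (14) then gives $R_k+C_1\eta\le0.9A_k+e+C_1\le A_k$.

Now let $\delta\le1/2$, so that $T\ge k/4$. The function $-\ln\mathbb P(W\ge x)$ is convex and vanishes at 0. For $\ell\le k/2$ it follows that $\mathbb P(W<\ell)\le\min\{1/2,\,4\delta\ell/k\}$. Hence

$$\nu(\ell)\le\sum_{j\ge1}\mathbb P(W<\ell)^j\le\frac{8\delta\ell}k,\qquad \ell\le k/2. \tag{17}$$

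We apply (13) to $\psi(x):=xp_k(x)$. This function has integral $k$ and attains its maximum $A_k$ at $x=k$. On $\{|x-k|\ge k/4\}$, both its supremum $t_0$ and its integral are at most $Ce^{-ck}$.

For $t\ge t_0$ we have $\ell(t)\le k/2$, so (17) applies. The levels $t<t_0$ contribute at most $(e/T)\int\min\{\psi,t_0\}\le Ce^{-ck}$. Thus

$$\sum_{j\ge1}\mathbb E\psi(S_j)\le A_k+8\delta+Ce^{-ck}.$$

We also have $\mathbb E\psi(W)\le(1-\delta)A_k+t_0$. Since $1/j\le1/2$ for $j\ge2$,

$$R_k\le\frac12\,\mathbb E\psi(W)+\frac12\sum_{j\ge1}\mathbb E\psi(S_j)\le A_k-\delta\left(\frac{A_k}2-4\right)+Ce^{-ck}.$$

Finally, $\eta\le\delta+e^{-k/4}$. The lemma follows as soon as $A_k/2\ge4+C_1$. □

**LEMMA 4.8.** *Consider a sequence of orders $k$ and of variables $X$ of the form (4), with $\sigma=1$. Suppose that $k,m\to\infty$ and that $m/k$ is bounded. Then the sums $R_k$ belonging to $X-\mu+1\in\mathcal C$ satisfy*

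$$R_k\le(1+o(1))\sqrt{\frac{km}{2\pi(k+m)}}.$$

*Proof.* In this proof $C$ may depend on the bound for $m/k$. If $T<\sqrt k$, then $R_k\le C$ by (14). So we assume that $T\ge\sqrt k$.

We undo the translation by $1-\mu$. This shifts $U,V,u$, and $x_0$, but leaves $W$ unchanged. Conditioning (4) on $G_{m+1}$ gives $1=\sigma^2\ge\mu^2/(m+1)$. So after the shift,

$$|u|\le C\sqrt k\le CT.$$

We first show that $V$ inherits a gamma factor from (4). Let $X^*$ have density proportional to $e^xg(x)$. By Lemma 4.2, $y+d\in\mathcal F'$. By (5), $X^*$ has the same Laplace transform as the variable (4) at $y+d$. Thus

$$X^*=ZG_{m+1}/m,$$

where $Z$ is log-concave and independent of $G_{m+1}$. Let $f$ be the density of $Z$, with maximum $\bar f$ and random endpoints $\tilde U,\tilde V$. Let $\Gamma:=G_m/m$ be independent of these. The density of $X^*$ is $\mathbb Ef(x/\Gamma)$. So, almost everywhere,

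$$T^{-1}\,\mathbb P(U\le x\le V)=\bar f\,\mathbb P(\Gamma\tilde U\le x\le\Gamma\tilde V).$$

The distributions of $U$ and $V$ are mutually singular. Taking the negative part of the distributional derivative on both sides, we find that

$$\mathbb E\psi(V)\le\bar fT\;\mathbb E\psi(\Gamma\tilde V)\qquad\text{for all measurable }\psi\ge0. \tag{18}$$

The density of $X^*$ has maximum $1/T$, attained at $x_0\in[u,u+T]$. By (F1), the standard deviation of $X^*$ is comparable to $T$, and $\mathbb E(X^*)^2\le CT^2$. Hence $\mathbb EZ^2\le CT^2$ and $\mathbb E(X^*-Z)^2\le CT^2/m$. So $X^*/T$ and $Z/T$ have the same weak limits along subsequences, and these are not point masses. Now (F2) and (F1) give

$$\bar fT\to1,\qquad \mathbb E\tilde V_+\le|\text{mode of }f|+1/\bar f\le CT, \tag{19}$$

where $x_+:=\max\{x,0\}$.

By (14), $|u|\,r_k\le C$. Therefore (14), (18), and (19) yield

$$R_k\le(1+o(1))\,\mathbb E\big[\Gamma\tilde V_+\,r_k(\Gamma\tilde V-u)\big]+C. \tag{20}$$

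Fix $\xi>0$. Let $q_\xi$ be the log-concave density of $G_k-\xi G_{m+1}/m$, the two variables being independent. From $xp_m(x)=mp_{m+1}(x)$ and (13) we get

$$\mathbb E[\Gamma\xi\,r_k(\Gamma\xi-u)]=\xi\sum_{j\ge0}\mathbb E\,q_\xi(S_j-u)\le\xi\sup_{s\ge-u}q_\xi(s)+\frac{e\xi}T. \tag{21}$$

The mean of $q_\xi$ is at most $k-\xi$, and its variance $\sigma_\xi^2$ is at least $k+\xi^2/m$. By the central limit theorem and (F2), $\sigma_\xi\max q_\xi\to(2\pi)^{-1/2}$ along every sequence of values of $\xi$, and hence uniformly in $\xi$.

Fix $0<\epsilon<1$. If $\xi\le(1+\epsilon)k$, it follows that

$$\xi\max q_\xi\le(1+\epsilon+o(1))\sqrt{\frac{km}{2\pi(k+m)}}.$$

If $\xi>(1+\epsilon)k$ and $k$ is large, every $s\ge-u$ exceeds the mean by at least $\epsilon\xi/3$. Then (F1) gives

$$\xi q_\xi(s)\le C(\xi/\sigma_\xi)e^{-c\epsilon\xi/\sigma_\xi}\le C/\epsilon.$$

We substitute these bounds into (21) and average over $\xi=\tilde V>0$, using (19). In view of (20), and since $\epsilon$ is arbitrary, the lemma follows. □

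## 5. Convergence analysis

We first settle where the Taylor series converges, and then how large its terms can be.

**THEOREM 5.1.** *Let $\sigma>0$ and $b\ne0$. There is a log-concave variable with variance $\sigma^2$ whose Laplace transform exists and vanishes at $a+ib$ if and only if $\sigma^2\ge v(a,b)$. For every log-concave variable with variance $\sigma^2$, the cumulant series converges for $|z|<1/\sigma$.*

*Proof.* Necessity is Lemma 4.1. The density proportional to $e^{-ax}$ on $[0,2\pi/|b|]$ has variance $v(a,b)$, and its transform vanishes at $a+ib$. Adding an independent normal variable produces any larger variance and preserves the zero. This proves sufficiency.

Lemma 4.2, applied also to the reflected variable, shows that $L$ exists for $|\operatorname{Re}z|<1/\sigma$. This is true for the excluded exponential variables as well. By (9), $L$ has no zeros in $|z|<1/\sigma$, so $\ln L$ is analytic there. □

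**THEOREM 5.2.** *Let $\Phi$ be the universal barrier of a convex body $\mathcal F$. If $y\in\mathcal F'$ and $\|d\|_H\le1$, then $y+d\in\mathcal F'$, and $\sum_{k\ge0}t_k$ converges absolutely to $\Phi(y+d)$.*

*Proof.* The variable (4) has $\sigma\le1$ and is not an affine image of $G_1$. By Lemmas 4.1 and 4.2 and (9), its transform is analytic and nonzero on a disc of radius greater than 1. In particular $y+d\in\mathcal F'$. Now use (5) with $z=1$. □

**THEOREM 5.3.** *For all $k\ge2$,*

$$A_k-1\ \le\ \sup_m\gamma(k,m)\ \le\ \gamma(k)\ \le\ A_k-1+Ce^{-ck}.$$

*In particular, as $k\to\infty$,*

$$\sup_{X\text{ log-concave}}\frac{|\kappa_k|}{\sigma^k}=\big((k/e)^k-(k-1)!\big)\big(1+O(e^{-ck})\big).$$

*Proof.* The first inequality is (7), and the second was shown in §2. For the third we may assume that $X\in\mathcal C$. Take $B$ from Lemma 4.6.

If $X$ is $G_1$ or $2-G_1$, then $|\beta_k|=1$. If $\mathbb Ee^X$ and $\mathbb Ee^{2-X}$ are both at most $B$, then $|\beta_k|\le C$ by Lemma 4.3. Otherwise Lemma 4.6 applies to $X$ or to $2-X$. Since $R_k\ge0$ and $\eta\le1$, it gives

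$$|\beta_k|\le\max\{1+C_1,\ R_k+C_1\eta-1\}. \tag{22}$$

As $A_k\to\infty$, Lemma 4.7 proves the bound for large $k$. The finitely many other values $\gamma(k)$ are finite by (F1), and are absorbed into $C$. □

**THEOREM 5.4.** *As $\min\{k,m\}\to\infty$,*

$$\gamma(k,m)\sim\sqrt{\frac{km}{2\pi(k+m)}}.$$

*For all $k\ge2$ and $m\ge1$,*

$$c\sqrt{\min\{k,m\}}\le\gamma(k,m)\le C\sqrt{\min\{k,m\}}.$$

*Proof.* Both lower bounds follow from (6), (7), and $\gamma(k,m)\ge1$.

For the asymptotic upper bound we may pass to a subsequence on which $m/k$ either tends to infinity or is bounded. In the first case we use Theorem 5.3. In the second case the proof of that theorem shows that either $|\beta_k|\le C$, or (22) holds after possibly replacing $d$ by $-d$. Lemma 4.8 then gives the result.

The uniform upper bound follows for $k,m\ge m_0$, where $m_0$ is an absolute constant. For $k<m_0$ we use $\gamma(k,m)\le\gamma(k)$. For $m<m_0\le k$ we use $\gamma(k,m)\le\gamma(k,m_0)$. □

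Since the excess over (1) grows slowly with $k$, it can be absorbed by scaling the barrier. The explicit factor below needs only moment bounds.

**THEOREM 5.5.** *For every convex body in $\mathbb R^m$, the function $2\Phi$ is a self-concordant barrier with parameter $2m$ that satisfies (1) for all $k\ge2$. If $f_0$ is linear, $\underline z$ is real, and $q\ge1$, then the potential function*

$$-q\ln(f_0(y)-\underline z)+2\Phi(y)$$

*also satisfies (1) on its domain. In each case $H$ is the Hessian of the function concerned.*

*Proof.* The parameter is given by the theorem of Lee and Yue [11] that $\Phi$ is a self-concordant barrier with parameter $m$. In the Appendix we show that

$$\gamma(k)\le2^{k/2-1},\qquad k\ge2. \tag{23}$$

Doubling $\Phi$ multiplies $t_k$ by 2 and $\|d\|_H^k$ by $2^{k/2}$. So $2\Phi$ satisfies (1). The logarithmic term satisfies (1) by direct calculation. Finally, (1) is preserved under addition, because $x^{k/2}+x'^{\,k/2}\le(x+x')^{k/2}$ for $x,x'\ge0$. □

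*Remark 1.* Theorems 5.2 and 5.4 give the counterpart of [4, Lemma 4.1] for every convex body and every order $r\ge2$. If $\|d\|_H<1$, then

$$\Big|\Phi(y+d)-\sum_{k=0}^rt_k\Big|\le C\,\frac{\sqrt{\min\{r,m\}}}{r}\,\frac{\|d\|_H^{r+1}}{1-\|d\|_H}.$$

*Remark 2.* Theorem 5.1 also applies to higher-order extrapolation of the central path, an idea used by Jarre [9]. For the entropic barrier [2] and a linear objective $f_0\ne0$, the central path is

$$y(t)=\int_{\mathcal F}xe^{tf_0(x)}dx\Big/\int_{\mathcal F}e^{tf_0(x)}dx.$$

This is a quotient of entire functions. The local norm $\|y'(t)\|_H$ is the standard deviation of $f_0$ under the density proportional to $e^{tf_0}$ on $\mathcal F$. Hence the Taylor series of the path at $t$ converges at $t+\Delta t$ whenever $\|\Delta t\,y'(t)\|_H<1$. The constant 1 cannot be increased. Indeed, for $\mathcal F=[0,1]$ and $f_0(x)=x$ the path has a pole at $2\pi i$, while $\|y'(t)\|_H\sim1/t$ as $t\to\infty$.

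*Remark 3.* Taking $a=0$ in Theorem 5.1, we see that the characteristic function of a log-concave variable has no real zero with $|b|<\pi/(\sqrt3\,\sigma)$. By Lemma 4.1, only uniform distributions have a zero at the boundary.

*Remark 4.* These results concern the accuracy of Taylor models, and no smaller iteration bound is claimed. We have not decided whether $\gamma(k)=1$ for all $k\le25$. Nor have we decided whether some other barrier satisfies (1) with parameter exactly $m$.

## Appendix: Proof of the inequalities (23)

Let $X$ be log-concave with mean 0 and variance 1. We use the moment bounds of Eitan [5],

$$\frac{|\mathbb EX^j|}{j!}\le\frac{\mathbb E(G_1-1)^j}{j!}=\sum_{i=0}^j\frac{(-1)^i}{i!}=:e_j, \tag{24}$$

and include a short proof for completeness.

Let $g_0$ be the density of $G_1-1$, and assume that $g\ne g_0$. By log-concavity, the sign pattern of $g-g_0$ is a subsequence of $+,-,+,-$. Since $g-g_0$ is orthogonal to all quadratics, the full pattern occurs. Let $j\ge3$ be odd, and subtract from $x^j$ its quadratic interpolant at the three sign changes. The difference has pattern $-,+,-,+$. Hence $\int x^j(g-g_0)\le0$. Applying this also to $-X$ gives (24) for odd $j$.

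In particular $|\mathbb EX^3|\le2$. So the first three moments of $X$ are matched by a variable $\alpha(G_1-1)-\alpha'(G_1'-1)$, where $G_1'$ is an independent copy of $G_1$, $\alpha,\alpha'\ge0$, and $\alpha^2+\alpha'^2=1$. Its density $g_1$ has at most two log-affine pieces. Reasoning as before, $g-g_1$ either vanishes or has pattern $-,+,-,+,-$. Cubic interpolation then gives $\int x^j(g-g_1)\le0$ for even $j\ge4$. The cumulants of $g_1$ are bounded in absolute value by those of $g_0$. Since moments are polynomials in the cumulants with nonnegative coefficients, (24) follows for even $j$ too.

Comparing coefficients in $L'=L\cdot(\ln L)'$, we obtain

$$|\beta_k|\le ke_k+\sum_{j=2}^{k-2}e_j|\beta_{k-j}|. \tag{25}$$

For $k=2,\dots,6$ this gives the bounds $1,\ 1,\ 2,\ 8/3,\ 47/12$, each of which is at most $2^{k/2-1}$.

For $k\ge7$ we use induction. We have $e_2=1/2$, $e_3=1/3$, and $e_j\le3/8$ for $j\ge4$. With $\theta:=2^{-1/2}$, inequality (25) yields

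$$\frac{|\beta_k|}{2^{k/2-1}}\le\frac34k\theta^k+\frac14+\frac{\theta^3}3+\frac38\sum_{j=4}^{k-2}\theta^j.$$

For $k=7$ the right-hand side is less than $0.993$. Passing from $k$ to $k+1$ changes it by $\frac34\theta^k\big(2\theta-(1-\theta)k\big)$, which is negative. This completes the proof of (23).
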